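# Sharp Bounds for Dose-Modifying Policies with Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Continuous Marginal Sensitivity Model with parameter $\Gamma$, sharp bounds on the Average Potential Outcome are known when all units are assigned the same dose. We extend them to policies that modify the dose a unit would naturally receive, such as caps, shifts and rounding. A single closed formula is valid for every such policy and reduces to the bounds of Baitairian et al. (2024) for a constant one. It is sharp for all caps and shifts and, when $\Gamma\ge2$, for every policy whose assigned dose has no atom. For $\Gamma<2$, odd cycles of such a policy are the only obstruction, and we give the exact bounds in their presence. For rounding policies, the exact bounds solve a finite convex program, and deciding whether they equal the closed formula is NP-hard. For continuous outcomes, our intervals are strictly narrower than those available from pairwise sensitivity models.

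## 1 INTRODUCTION

Interventions on a continuous exposure rarely give the same value to everyone. An air quality standard lowers pollution only where a limit is exceeded, and a prescribing guideline may reduce each patient's usual dose by a fixed fraction. Such rules depend on the natural value of the treatment and are called *modified treatment policies*. Their mean outcome is identified under *ignorability* (Díaz and van der Laan, 2012; Haneuse and Rotnitzky, 2013; Young et al., 2014).

When some confounders are unobserved, a sensitivity model yields bounds instead. For binary treatments, Dorn and Guo (2023) found the sharp bounds under the *Marginal Sensitivity Model* of Tan (2006). For continuous treatments, Jesson et al. (2022) and Bonvini et al. (2022) proposed the *Continuous Marginal Sensitivity Model* (CMSM). Its sharp bounds at a fixed dose are due to Frauen et al. (2023) and Baitairian et al. (2024, Theorem 3.1).

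The closest work on policies is that of Levis et al. (2024). Under an odds ratio restriction on pairs of doses, they bound the mean outcome at one dose among units that received another. Dalal and Tchetgen Tchetgen (2025) allow this restriction to vary with the pair. The CMSM implies both models with parameter $\Gamma^2$, so their bounds apply here, but we show that they are not sharp under the CMSM. Koo et al. (2026) bound policy effects when positivity, rather than ignorability, fails.

In this paper, we generalize Theorem 3.1 of Baitairian et al. (2024) from constant doses to policies, allowing multivariate treatments and discrete or continuous outcomes. At a fixed dose, one likelihood ratio has to be optimized. A policy links a continuum of doses, which must all share one confounder and one normalized propensity density. Zhang (2025, Remark 3) notes the difficulty of building such joint laws in a related model. We build them explicitly, and we identify two reasons why dose-by-dose worst cases can be incompatible: odd cycles, and competition for probability mass.

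Section 2 describes the model. Section 3 states the bounds and discusses their estimation, and Section 4 works out examples. All proofs are in Appendix A.

## 2 PROBLEM SETTING AND NOTATIONS

### 2.1 Notations and Assumptions

We observe covariates $\mathbf X\in\mathcal X$, a treatment $T\in\mathcal T$ and a real outcome $Y=Y(T)$, where $\mathcal X$ and $\mathcal T$ are Borel subsets of Euclidean spaces. Let $\nu_{\mathbf x}$ be the law of $T$ given $\mathbf X=\mathbf x$. As is needed to speak of a fixed dose, we fix a Borel version $P_{t,\mathbf x}$ of the law of $Y$ given $T=t$ and $\mathbf X=\mathbf x$. Its mean is $\eta(t,\mathbf x)$ and its left-continuous quantile function is $Q_{t,\mathbf x}$.

**Assumption 2.1.** Each $\nu_{\mathbf x}$ is atomless, and $\sup_{t,\mathbf x}\int|y|\,P_{t,\mathbf x}(\mathrm dy)<\infty$.

This assumption holds throughout. A *policy* is a Borel map $d:\mathcal T\times\mathcal X\to\mathcal T$, and $D=d(T,\mathbf X)$ is the assigned dose. The *Average Potential Outcome* (APO) of $d$ and its conditional version (CAPO) are
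$$\theta(d)=\mathbb E[Y(D)],\qquad \theta(d,\mathbf x)=\mathbb E[Y(D)\mid \mathbf X=\mathbf x].$$
The usual APO and CAPO at a dose $\tau$ correspond to $d\equiv\tau$.

### 2.2 Continuous Marginal Sensitivity Model

A *causal model* has an unobserved confounder $U$, with values in a standard Borel space and law $\mu_{\mathbf x}$ given $\mathbf X=\mathbf x$. Given $\mathbf X=\mathbf x$ and $U=u$, the treatment has a Borel density $g(t,\mathbf x,u)$ with respect to $\nu_{\mathbf x}$. In terms of generalized propensity scores, $g=f(t\mid\mathbf x,u)/f(t\mid\mathbf x)$.

The potential outcome $Y(t)$ is a Borel function of $(t,\mathbf X,U)$. Independent outcome noise can be included in $U$ without changing $g$, so this expresses $(\mathbf X,U)$-ignorability.

The model is *compatible* with the data if, for all $(t,\mathbf x)$, the measure $\mu_{t,\mathbf x}=g(t,\mathbf x,\cdot)\mu_{\mathbf x}$ is a probability under which $Y(t)$ has law $P_{t,\mathbf x}$.

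**Definition 2.2 (CMSM).** A causal model satisfies the CMSM with parameter $\Gamma$ if $\Gamma^{-1}\le g\le\Gamma$.

This is Definition 2.1 of Baitairian et al. (2024), imposed at every dose. We fix $\Gamma>1$ and write
$$\alpha=\frac1{1+\Gamma},\qquad\gamma=1-\alpha,\qquad\kappa=\Gamma-\Gamma^{-1}.$$

The *identified set* of $\theta(d,\mathbf x)$ is the set of its values over compatible models that satisfy the CMSM. It is an interval, because two models can be mixed by including the mixing index in $U$. Its endpoints $\theta^-(d,\mathbf x)$ and $\theta^+(d,\mathbf x)$ are the *sharp bounds*.

## 3 BOUNDS FOR THE CAPO AND APO OF A POLICY

We fix $\mathbf x$ and omit it, except in the CAPO and its bounds.

### 3.1 Weight Function

The weight $g$ satisfies two constraints:
$$\int g(t,u)\,\mu(\mathrm du)=1\ \text{ for all }t,\qquad \int g(t,u)\,\nu(\mathrm dt)=1\ \text{ for }\mu\text{-a.e. }u.\tag{1}$$
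The CAPO is
$$\theta(d,\mathbf x)=\int\mathbb E_{\mu_s}[Y(d(s))]\,\nu(\mathrm ds).\tag{2}$$
The data describe $Y(t)$ under $\mu_t$, whereas (2) needs its law under $\mu_s$ for each $s$ that is sent to $t$.

We express such changes of measure with *distortions* (Yaari, 1987), meaning here concave, nondecreasing, Lipschitz maps $\psi$ of $[0,1]$ onto itself. Set
$$\rho^+_\psi(t)=\int_0^1Q_t(1-a)\psi'(a)\,\mathrm da,\qquad \rho^-_\psi(t)=\int_0^1Q_t(a)\psi'(a)\,\mathrm da.$$
The choice $\psi(a)=\min\{a/b,1\}$ gives the means $C^+_b(t)$ and $C^-_b(t)$ of the top and bottom fractions $b$ of $P_t$. The fixed-dose bounds of Baitairian et al. (2024) can be written
$$\theta^\pm_\Gamma(t)=\Gamma^{-1}\eta(t)+(1-\Gamma^{-1})C^\pm_\alpha(t)=\rho^\pm_\varphi(t),\qquad \varphi(a)=\min\{\Gamma a,\ 1-\Gamma^{-1}(1-a)\}.$$

Two features of a policy will matter.

- **Pools.** Let $p(\tau)=\mathbb P(D=\tau\mid\mathbf X=\mathbf x)$. If $p(\tau)>0$, the set $\{s\ne\tau:d(s)=\tau\}$ is a *pool*, with target $\tau$ and mass $p(\tau)$.
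- **Cycles.** The *orbit* of $s$ is $s,d(s),d^2(s),\dots$, and a *cycle* is a periodic orbit. A cycle is *short* if its length $\ell$ is odd and $3\le\ell<(\Gamma+1)/(\Gamma-1)$. No cycle is short when $\Gamma\ge2$.

### 3.2 Sharp Bounds in Closed Form

For $p\in[0,1]$, define
$$m_p=\max\Big\{\frac1\Gamma,\ \Gamma-\frac{\Gamma-1}{p}\Big\},\qquad\beta_p=\min\{\max\{p,\alpha\},\gamma\},$$
with $m_0=1/\Gamma$, and
$$B^\pm_p(t)=m_p\,\theta^\pm_\Gamma(t)+(1-m_p)\,C^\pm_{\beta_p/\Gamma}(t).\tag{3}$$

**Theorem 3.1.** *For every policy, the identified set of $\theta(d,\mathbf x)$ is contained in $[\bar\theta^-(d,\mathbf x),\bar\theta^+(d,\mathbf x)]$, where*
$$\bar\theta^\pm(d,\mathbf x)=\mathbb E\Big[\mathbf 1\{D=T\}\,Y+\mathbf 1\{D\ne T\}\,B^\pm_{p(D)}(D)\ \Big|\ \mathbf X=\mathbf x\Big].\tag{4}$$
*It equals this closed interval in each of the following cases.*

*(a) There is exactly one pool, and $d(s)=s$ for $\nu$-a.e. $s$ outside it.*

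*(b) There is no pool, and the union of the short cycles is $\nu$-null.*

*(c) $\Gamma\ge2$, there is exactly one pool $S$, with $\nu(S)\le\alpha$ and $\nu(d^{-1}(S))\le1-2\alpha$, and $\nu$-almost every orbit reaches $S$ or a fixed point.*

*If one of these cases holds for almost every $\mathbf x$, the identified set of $\theta(d)$ is the closed interval with endpoints $\bar\theta^\pm(d)=\mathbb E[\bar\theta^\pm(d,\mathbf X)]$.*

The proof is in Appendices A.2 and A.5.

A constant policy falls under (a) with $p=1$. Since $m_1=1$, this recovers Theorem 3.1 of Baitairian et al. (2024). Case (a) also contains every cap $\min\{T,\tau\}$ and every floor $\max\{T,\tau\}$ that moves some units.

Case (b) contains shifts and proportional reductions for all $\Gamma$, and every policy without pools for $\Gamma\ge2$. Case (c) covers small downward shifts that stop at a minimum dose.

In all three cases, the two extremal models also maximize and minimize $\mathbb P(Y(D)>y)$ for every $y$ at once. They therefore give sharp bounds on quantiles as well.

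We next compare (3) with the existing bounds.

**Proposition 3.2.** *For all $p$ and $t$,*
$$\theta^+_\Gamma(t)\le B^+_p(t)\le\theta^+_{\Gamma^2}(t).$$
*The first inequality is strict if $p<1$ and $P_t$ is not a point mass. The second is strict if $P_t$ is atomless. The same holds for the lower bounds with the inequalities reversed.*

Thus, applying the fixed-dose bounds to the moved units is in general invalid. The pairwise bounds of Levis et al. (2024) and Dalal and Tchetgen Tchetgen (2025) equal $\theta^\pm_{\Gamma^2}$ here, and are conservative.

### 3.3 Sharp Bounds Beyond the Closed Form

We first remove the condition on cycles. For $\delta\in(0,\alpha]$, let
$$A^\pm_\delta(t)=\eta(t)+\kappa\delta\,\big\{C^\pm_{\delta/\Gamma}(t)-C^\mp_{\Gamma\delta}(t)\big\},$$
and let $A^\pm_0=\eta$. The function $\delta\mapsto A^+_\delta(t)$ is concave and nondecreasing, and $A^\pm_\alpha=B^\pm_0$. Let $\mathcal V$ be the set of Borel maps $\delta:\mathcal T\to[0,\alpha]$ such that
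$$\sum_{s\in c}\delta(s)\le\big\lfloor|c|/2\big\rfloor\quad\text{for every cycle }c\text{ of }d,\text{ including fixed points.}\tag{5}$$

**Theorem 3.3.** *For every $\Gamma>1$ and every policy without pools, the sharp bounds are attained and equal*
$$\theta^+(d,\mathbf x)=\max_{\delta\in\mathcal V}\int A^+_{\delta(s)}(d(s))\,\nu(\mathrm ds),\qquad \theta^-(d,\mathbf x)=\min_{\delta\in\mathcal V}\int A^-_{\delta(s)}(d(s))\,\nu(\mathrm ds).$$

The proof is in Appendix A.4. The policy need not be continuous or injective. One may take $\delta=0$ at fixed points and $\delta=\alpha$ at all other points outside short cycles. This leaves a problem in $\ell$ variables on each short cycle. Constraint (5) is analogous to the cycle inequalities for the cut polytope (Barahona and Mahjoub, 1986).

We now allow several pools. A *step policy* has finitely many pools $S_1,\dots,S_k$, with targets $\tau_j$ and masses $p_j$, and is the identity almost everywhere on the remaining set $S_0$, of mass $p_0$. Rounding and two-sided clipping are examples. Consider the polytope
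$$\mathcal H=\Big\{(h_0,\dots,h_k)\in[\Gamma^{-1},\Gamma]^{k+1}:\ \sum_{j=0}^kp_jh_j=1\Big\},$$
with $h_0$ omitted if $p_0=0$. Let $\Pi$ be the set of laws on its vertices with mean $(1,\dots,1)$. For $\pi\in\Pi$, set
$$L^\pi_j(a)=\min_{c\in[\Gamma^{-1},\Gamma]}\big\{ca+\mathbb E_\pi(h_j-c)_+\big\}.$$

**Theorem 3.4.** *Let $d$ be a step policy.*

*(i) The sharp upper bound is attained and is the value of the finite concave maximization*
$$\theta^+(d,\mathbf x)=\int_{S_0}\eta\,\mathrm d\nu+\max_{\pi\in\Pi}\sum_{j=1}^kp_j\,\rho^+_{L^\pi_j\circ\varphi}(\tau_j).$$
*The sharp lower bound is also attained, and is obtained with $\min$ and $\rho^-$.*

*(ii) If $Y\in[0,1]$, then $|\theta^\pm(d,\mathbf x)-\bar\theta^\pm(d,\mathbf x)|\le\frac\kappa4\sum_{j=1}^kp_j^2$.*

*(iii) Given rational $p_1,\dots,p_k$, deciding whether $\theta^+=\bar\theta^+$ is NP-hard. This holds even for $\Gamma=2$, with no covariates and with $T,Y$ independent and uniform on $[0,1]$.*

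The proof is in Appendix A.6. For arbitrary combinations of pools and other moves, we bound the error of the closed form by a term that involves only the pools.

**Proposition 3.5.** *If the union of the short cycles is $\nu$-null, then*
$$|\bar\theta^\pm(d,\mathbf x)-\theta^\pm(d,\mathbf x)|\le\sum_{\tau:\,p(\tau)>0}p(\tau)\,\big|B^\pm_{p(\tau)}(\tau)-\theta^\pm_\Gamma(\tau)\big|.$$

This is proved in Appendix A.5.

### 3.4 Bound Estimation and Double Robustness

Fixed-dose bounds require smoothing around $\tau$. For policies such as shifts, the bounds can instead be estimated at the parametric rate. We adapt the estimator of Dorn et al. (2024) and treat the upper bound. The lower bound follows by changing the sign of $Y$.

Suppose that $\mathbb P(D\in\cdot\,,D\ne T\mid\mathbf X=\mathbf x)$ has a uniformly bounded density $w(\cdot,\mathbf x)$ with respect to $\nu_{\mathbf x}$. Then there is no pool. Put $(a_1,a_2)=(\alpha,\alpha/\Gamma)$ and $(c_1,c_2)=\big((\Gamma-1)/\Gamma^2,(\Gamma-1)/\Gamma\big)$, and let
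$$H(y,q)=\Gamma^{-2}y+\sum_{j=1}^2c_j\big\{q_j+(y-q_j)_+/a_j\big\}.$$
The true quantiles are $q_j(t,\mathbf x)=Q_{t,\mathbf x}(1-a_j)$. For working functions $(\bar w,\bar\Theta,\bar q)$ of $(t,\mathbf x)$, define
$$\Psi=\mathbf 1\{D=T\}Y+\mathbf 1\{D\ne T\}\bar\Theta(D,\mathbf X)+\bar w(T,\mathbf X)\big\{H(Y,\bar q(T,\mathbf X))-\bar\Theta(T,\mathbf X)\big\}.$$
Write $\Theta_{\bar q}=\mathbb E[H(Y,\bar q(T,\mathbf X))\mid T,\mathbf X]$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $(T,\mathbf X)$.

**Proposition 3.6.** *Assume that $Y$ and all working functions and estimators are uniformly bounded.*

*(i) If $\bar w=w$ or $\bar\Theta=\Theta_{\bar q}$, then $\mathbb E\Psi\ge\bar\theta^+(d)$, with equality when $\bar q=q$.*

*(ii) Let $\hat\theta^+$ be the average of $\Psi$ over $n$ i.i.d. observations, cross-fitted over a fixed number of folds. Suppose that the $P_{t,\mathbf x}$ have uniformly bounded densities and that $\|\hat q-q\|=o_P(n^{-1/4})$. Suppose also that $\|\hat w-w\|$ and $\|\hat\Theta-\Theta_q\|$ are $o_P(1)$, with product $o_P(n^{-1/2})$. Then $\sqrt n\,(\hat\theta^+-\bar\theta^+(d))$ converges in law to a centered normal whose variance is that of $\Psi$ at $(w,\Theta_q,q)$.*

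The proof is in Appendix A.7.

## 4 EXAMPLES

### 4.1 Caps and Shifts

Take $\Gamma=2$ and $Y$ independent of $T$ in the data. Table 1 gives upper bounds on the mean outcome of the moved units. The sharp bound rises as a cap affects fewer units, because the second constraint in (1) lets a small group differ more from the population than a large one.

**Table 1.** Upper bounds on the mean outcome of the moved units.

| Policy or method | $Y\sim$ Uniform$[0,1]$ | $Y\sim$ Bernoulli$(1/5)$ |
|---|---|---|
| Constant dose | $2/3$ | $2/5$ |
| Cap moving $3/4$ of the units | $13/18$ | $7/15$ |
| Cap moving $1/2$ of the units | $37/48$ | $3/5$ |
| Cap moving at most $1/3$, or any shift | $19/24$ | $7/10$ |
| Pairwise bound $\theta^+_{\Gamma^2}$ | $4/5$ | $4/5$ |

### 4.2 A Cyclic Policy

Let $T$ be a time of day, uniform on $[0,1)$, and let $d(t)=t+1/3\bmod1$. Take $\Gamma=3/2$ and $Y\sim$ Bernoulli$(1/3)$ independent of $T$. Then $A^+_\delta=1/3+5\delta/6$ for $\delta\le\alpha=2/5$, and (5) limits the mean of $\delta$ to $1/3$. The sharp upper bound is $11/18$, while the closed form gives $2/3$.

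The same rotation produces a gap for every $\Gamma<2$ when $Y$ is atomless, since then $3\alpha>1$ and $A^+_\delta<A^+_\alpha$ for $\delta<\alpha$. The threshold $\Gamma=2$ therefore cannot be lowered.

## 5 CONCLUSION AND PERSPECTIVES

The fixed-dose bounds under the CMSM are the case $p=1$ of a formula that is valid for all deterministic policies. We determined the identified set for every policy without pools and for every step policy. For policies that combine pools with other moves, our result is exact only in case (c) of Theorem 3.1. In the other cases we have valid bounds and, without short cycles, the error bound of Proposition 3.5. An exact solution there remains open, as does the case of randomized policies. It would also be useful to know how much the intervals shrink when $g$ has a known modulus of continuity in the dose, which the CMSM does not impose.

## A ADDITIONAL DETAILS AND PROOFS

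### A.1 Conventions and Preliminary Lemmas

A *mechanism* is a pair $(\mu,g)$ satisfying (1) and $\Gamma^{-1}\le g\le\Gamma$. Probabilities and expectations without a subscript refer to $\mu$, except in Appendix A.7. We append independent uniform variables to $U$ whenever needed, and often omit the argument $u$.

We use two published facts. First, for an integrable $Z$ with quantile function $Q_Z$ and $0<a<1$,
$$\int_0^aQ_Z(1-b)\,\mathrm db=\min_c\{ca+\mathbb E(Z-c)_+\},\tag{6}$$
and the minimum is attained at $c=Q_Z(1-a)$ (Rockafellar and Uryasev, 2002).

Second, consider a function that is Borel in a parameter and continuous in a Euclidean argument. Over a nonempty compact set depending measurably on the parameter, it has a maximizer that is Borel in the parameter (Aliprantis and Border, 2006, Theorem 18.19).

We build models for one $\mathbf x$ at a time. Every choice below can be made by taking a least point, a least integer, a quantile or such a maximizer, and is then Borel in $\mathbf x$. The models therefore combine into a single one, which gives the statement about the APO.

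**Lemma A.1.** *Let $(\mu,g)$ be a mechanism, $\mu'\ll\mu$ a probability and $\psi$ a distortion.*

*(i) If $Y(t)\sim P_t$ under $\mu_t$, and $\mu'(E)\le\psi(\mu_t(E))$ for all events $E$, then $\rho^-_\psi(t)\le\mathbb E_{\mu'}Y(t)\le\rho^+_\psi(t)$.*

*(ii) Let $W$ be a real function of $U$ with an atomless law, and let $G(v)=\mu_t(W\le v)$. Both $Q_t(1-G(W))$ and $Q_t(G(W))$ have law $P_t$ under $\mu_t$. If $\mu'(W\le v)=\psi(G(v))$ for all $v$, their means under $\mu'$ are $\rho^+_\psi(t)$ and $\rho^-_\psi(t)$.*

*Proof.* Let $Z$ have distribution function $\psi$. Then $Q_t(1-Z)$ has mean $\rho^+_\psi(t)$ and survival function $\psi(P_t(y,\infty))$. Likewise, $Q_t(Z)$ has mean $\rho^-_\psi(t)$ and distribution function $\psi(P_t(-\infty,y])$. Part (i) follows by stochastic dominance, taking $E=\{Y(t)>y\}$ and $E=\{Y(t)\le y\}$. In (ii), $G$ is continuous, so $G(W)$ is uniform under $\mu_t$ and distributed as $Z$ under $\mu'$. ∎

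For a pool $S$ of mass $p$ and target $\tau$, define its *average weight* $h=p^{-1}\int_Sg(s)\,\nu(\mathrm ds)$. The pool contributes $p\,\mathbb E_{h\mu}Y(\tau)$ to (2).

**Lemma A.2.** *Let $L(a)=\int_0^aQ_h(1-b)\,\mathrm db$. In any compatible CMSM model, one can redefine $g(\tau)$ and $Y(\tau)$ so that the pool contributes $p\,\rho^+_{L\circ\varphi}(\tau)$, or so that it contributes $p\,\rho^-_{L\circ\varphi}(\tau)$. The result is a compatible CMSM model, and the rest of (2) is unchanged. This can be done for all pools at once.*

*Proof.* By breaking ties with an independent uniform variable, write $h=Q_h(1-W)$ a.s., with $W$ uniform. Set $g(\tau)=\Gamma^{-1}$ on $\{W\le\gamma\}$ and $g(\tau)=\Gamma$ otherwise. Then $\mathbb Eg(\tau)=1$ and, for $v\in[0,1]$,
$$\mu_\tau(W\le v)=\varphi^{-1}(v),\qquad(h\mu)(W\le v)=L(v).$$
Define $Y(\tau)$ by Lemma A.1(ii). The targets form a countable, hence $\nu$-null, set. No integral of $g$ against $\nu$ changes, and $Y(\tau)$ enters (2) only through its pool. ∎

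### A.2 Proof of Validity in Theorem 3.1 and of Proposition 3.2

If a probability has density in $[m,M]$ with respect to another probability $\mu$, it gives an event $E$ mass at most
$$\min\{M\mu(E),\ 1-m(1-\mu(E))\}.$$
In particular, $\mu(E)\le\varphi(\mu_t(E))$ and $\mu_s(E)\le\varphi(\mu(E))$.

For a pool $S$ of mass $p$, the second constraint in (1) reads $ph+\int_{S^c}g\,\mathrm d\nu=1$. Hence
$$m_p\le h\le M_p:=\min\{\Gamma,\ \Gamma^{-1}+(1-\Gamma^{-1})/p\}.$$
Set $M_0=\Gamma$. Substitution in each of the ranges $p\le\alpha$, $\alpha\le p\le\gamma$ and $p\ge\gamma$ gives $\beta_pM_p+(1-\beta_p)m_p=1$. Therefore
$$\varphi_p(a):=\min\{M_pa,\ 1-m_p(1-a)\}=m_pa+(1-m_p)\min\{a/\beta_p,1\},$$
and $\varphi_0=\varphi$.

We chain the two changes of measure, as is done for group privacy by Dong et al. (2022):
$$(h\mu)(E)\le\varphi_p\circ\varphi(\mu_\tau(E)),\qquad\mu_s(E)\le\varphi_0\circ\varphi(\mu_{d(s)}(E)).$$
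Since $\beta_p\le\gamma=\varphi(\alpha)$,
$$\varphi_p\circ\varphi(a)=m_p\varphi(a)+(1-m_p)\min\{\Gamma a/\beta_p,1\},$$
so $\rho^\pm_{\varphi_p\circ\varphi}=B^\pm_p$. Apply Lemma A.1(i) to each pool and to every other moved dose in (2). A fixed point $s$ contributes $\eta(s)$. This proves validity.

For Proposition 3.2, we have $a\le\varphi_p(a)\le\varphi(a)$, and the first inequality is strict on $(0,1)$ if $p<1$. For $\delta\in[0,\alpha]$, define
$$\psi_\delta(a)=\min\{\Gamma^2a,\ a+\kappa\delta,\ 1-\Gamma^{-2}(1-a)\}.\tag{7}$$
Its slopes are $\Gamma^2,1,\Gamma^{-2}$, with breakpoints $\delta/\Gamma$ and $1-\Gamma\delta$. Thus $\rho^\pm_{\psi_\delta}=A^\pm_\delta$ and $\psi_\alpha=\varphi\circ\varphi$.

The distortion that defines $\theta^\pm_{\Gamma^2}$ is (7) without its middle term. It dominates $\psi_\alpha$, strictly on $(\alpha/\Gamma,\alpha)$. All the claims now follow from
$$\rho^+_\psi(t)-\rho^+_{\tilde\psi}(t)=\int(\psi-\tilde\psi)\big(P_t(y,\infty)\big)\,\mathrm dy\tag{8}$$
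and its analogue for $-Y$. Equations (7) and (8) also show that $A^+_\delta$ is concave and nondecreasing in $\delta$. ∎

### A.3 Tools for Constructing the Confounder

We fix Borel embeddings of $\mathcal T$ in $(0,1)$ and in $\{0,1\}^{\mathbb N}$, which give meaning to least points and to binary prefixes.

**Lemma A.3.** *A policy without pools can be changed to the identity on a $\nu$-null set so that every iterate maps $\nu$ to an atomless measure.*

*Proof.* Let $\mathcal C$ be the countable set of all atoms of the images of $\nu$ under $d^k$, $k\ge0$. The set $N=d^{-1}(\mathcal C)$ is null, since there is no pool. Let $\tilde d$ be the identity on $N$ and equal to $d$ elsewhere.

Suppose that $\nu(\tilde d^k=\tau)>0$. Then, for some $j\le k$, a set of positive measure consists of points $s$ with $d^j(s)=\tau$ and $d^i(s)\notin N$ for all $i<j$. Thus $\tau\in\mathcal C$, and $j\ge1$ because $\nu$ is atomless. This forces $d^{j-1}(s)\in N$, a contradiction. ∎

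The change does not affect (2). After it, any Borel map $r$ that sends each point to a point of its own orbit also maps $\nu$ to an atomless measure, because $\nu(r=c)\le\sum_k\nu(d^k=c)=0$.

The next lemma enforces the second constraint in (1) exactly. It is in the spirit of Dvoretzky et al. (1951) and Feldman and Gilles (1985).

**Lemma A.4.** *Let $\mathcal G\subset\mathcal T$, $r:\mathcal G\to\mathcal T$ and $F:\mathcal G\times[0,1]\to[0,1]$ be Borel, with $\nu(r=c)=0$ for all $c$. Let $U$ be uniform. There is a Borel function $V$ such that $V(c,U)$ is uniform for every $c$ and*
$$\int_{\mathcal G}F\big(s,V(r(s),U)\big)\,\nu(\mathrm ds)=\int_{\mathcal G}\int_0^1F(s,v)\,\mathrm dv\,\nu(\mathrm ds)\quad\text{a.s.}$$

*Proof.* Identify uniform variables with sequences of fair bits. Let $F_n(s,\cdot)$ be the conditional mean of $F(s,\cdot)$ given the first $n$ bits. For a bounded Borel function $\Delta_n$,
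$$F_{n+1}(s,v)-F_n(s,v)=(-1)^{v_{n+1}}\Delta_n(s,v_1,\dots,v_n).$$
Suppose that the bits $V_1,\dots,V_n$ have been defined as Borel functions of $(c,u_1,\dots,u_n)$. The map
$$b\mapsto\int_{\mathcal G}(-1)^{\mathbf 1\{r(s)\le b\}}\Delta_n\big(s,V_1(r(s),u),\dots,V_n(r(s),u)\big)\,\nu(\mathrm ds)$$
is continuous and takes opposite values at $0$ and $1$. Let $b_n(u_1,\dots,u_n)$ be its least zero in $[0,1]$, and set
$$V_{n+1}(c,u)=u_{n+1}+\mathbf 1\{c\le b_n\}\pmod2.$$
For each $c$, these bits are independent and fair. By the choice of $b_n$, the integral $\int_{\mathcal G}F_n(s,V(r(s),u))\,\nu(\mathrm ds)$ equals its value at $n=0$ for all $n$ and $u$. Finally,
$$\mathbb E\int_{\mathcal G}|F_n-F|\big(s,V(r(s),U)\big)\,\nu(\mathrm ds)=\int_{\mathcal G}\int_0^1|F_n-F|(s,v)\,\mathrm dv\,\nu(\mathrm ds),$$
which tends to $0$ by martingale convergence and bounded convergence. ∎

**Lemma A.5.** *Let $d$ satisfy the conclusion of Lemma A.3. Let $\Sigma\subset\mathcal G$ be Borel sets such that $d(\mathcal G)\subset\mathcal G$ and every orbit in $\mathcal G$ meets $\Sigma$. Let $a,b:\mathcal G\to[0,1]$ be Borel, with $a+b\le1$, and $a=b\circ d$ off $\Sigma$. Then there are Borel indicators $z(t,u)$ and $\zeta(t,u)$ such that*
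$$\mathbb Ez(t)=a(t),\qquad\mathbb E\zeta(t)=b(t),\qquad z(t)\zeta(t)=0,\qquad z(s)=\zeta(d(s))\ \text{ for }s\notin\Sigma,$$
*and $\int_{\mathcal G}z\,\mathrm d\nu=\int_{\mathcal G}a\,\mathrm d\nu$ a.s.*

*Proof.* Let $r(t)$ be the first point of $\Sigma$ on the orbit of $t$. Put $V_t=V(r(t),U)$ if this point is reached in an even number of steps, and $V_t=1-V(r(t),U)$ otherwise. Then $V_s=1-V_{d(s)}$ off $\Sigma$. Take
$$z(t)=\mathbf 1\{V_t<a(t)\},\qquad\zeta(t)=\mathbf 1\{V_t>1-b(t)\}.$$
Since $z(t)$ has the form $F(t,V(r(t),U))$, Lemma A.4 supplies a $V$ for which the integral identity holds. ∎

The last tool turns indicators into a causal model.

**Lemma A.6.** *Let $z,\zeta,\zeta'$ be Borel indicators with*
$$\mathbb Ez(t)=\alpha\ \text{ for all }t,\qquad\int z\,\mathrm d\nu=\alpha\ \text{ a.s.},\qquad z\zeta=0,\qquad(1-z)\zeta'\le\zeta.$$
*For each sign, there is a compatible CMSM model with $g=\Gamma^{-1}+\kappa z$ and the following property. Whenever $z(s)=\zeta(t)$ a.s. or $z(s)=\zeta'(t)$ a.s.,*
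$$\mathbb E_{\mu_s}Y(t)=A^\pm_\delta(t),\qquad\text{where }\delta=\mathbb P(z(s)=1,\ z(t)=0).$$

*Proof.* Since $\Gamma^{-1}+\kappa\alpha=1$, the pair $(\mu,g)$ is a mechanism. Let $\xi$ be an independent uniform variable. Define every $Y(t)$ by Lemma A.1(ii), with
$$W_t=3z(t)-\zeta(t)-\zeta'(t)+\xi.$$
In increasing order of $W_t$, the possible values of $(z,\zeta,\zeta')(t)$ are
$$(0,1,1),\quad(0,1,0),\quad(0,0,0),\quad(1,0,1),\quad(1,0,0).$$
Both $\zeta-z$ and $\zeta'-z$ are nonincreasing along this list. Hence $\mathrm d\mu_s/\mathrm d\mu_t=\Gamma^{2(z(s)-z(t))}$ is a nonincreasing function of $W_t$.

Since $z(s)$ and $z(t)$ have the same mean, $\mathbb P(z(s)=0,z(t)=1)=\delta$ as well. Under $\mu_t$, the ratio therefore equals $\Gamma^2$ with probability $\delta/\Gamma$, equals $\Gamma^{-2}$ with probability $\Gamma\delta$, and equals $1$ otherwise. It follows that $\mu_s(W_t\le v)=\psi_\delta(\mu_t(W_t\le v))$ for all $v$, and Lemma A.1(ii) concludes. ∎

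### A.4 Proof of Theorem 3.3

We treat the upper bound. The lower bound follows by changing the sign of $Y$.

**Validity.** In a given model, let $z=(g-\Gamma^{-1})/\kappa\in[0,1]$ and
$$\delta(s)=\mathbb E\big(z(s)-z(d(s))\big)_+\le\alpha.$$
With cyclic indices, $\sum_{i=1}^\ell(z_i-z_{i+1})_+$ is convex on $[0,1]^\ell$. At a vertex it counts the passages from $1$ to $0$, so it is at most $\lfloor\ell/2\rfloor$ everywhere. Hence $\delta\in\mathcal V$.

Moreover, $\mu_s(E)-\mu_{d(s)}(E)\le\kappa\delta(s)$ and $\mathrm d\mu_s/\mathrm d\mu_{d(s)}\in[\Gamma^{-2},\Gamma^2]$. Thus $\mu_s(E)\le\psi_{\delta(s)}(\mu_{d(s)}(E))$, and Lemma A.1(i) gives the bound.

**Existence of the maximum.** Off the cycles, $\delta=\alpha$ is optimal. On the periodic points, disintegrate $\nu$ over the cycles, each indexed by its least point. On each cycle the objective is continuous on a compact polytope, so a Borel maximizer exists by Appendix A.1.

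**Attainment.** Fix a maximizer $\delta\in\mathcal V$. Modify $d$ as in Lemma A.3, and set $\delta=0$ on the modified null set. This preserves the objective. It also preserves (5), since the only new cycles are fixed points in that set.

As $A^+_\delta$ is nondecreasing in $\delta$, it suffices to find indicators as in Lemma A.6 such that, for $\nu$-a.e. $s$,
$$z(s)=\zeta(d(s))\text{ a.s. or }z(s)=\zeta'(d(s))\text{ a.s.},\qquad\mathbb P\big(z(s)=1,\ z(d(s))=0\big)\ge\delta(s).\tag{9}$$
Let $\mathcal T_1$ be the set of points whose orbit reaches a cycle, and let $\mathcal T_2$ be its complement. Both are Borel and mapped into themselves by $d$. We treat them separately, ensuring that $\int_{\mathcal T_i}z\,\mathrm d\nu=\alpha\nu(\mathcal T_i)$ a.s.

*Step 1: orbits that reach a cycle.* We assign arcs of a circle to the doses, as in circular colorings (Vince, 1988). On each cycle $c$, (5) allows us to choose $\lambda_c\in[0,1]$ such that
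$$\tilde\delta=\delta+\lambda_c(\tfrac12-\delta)\quad\text{satisfies}\quad\sum_{s\in c}\tilde\delta(s)=\lfloor|c|/2\rfloor.$$
If $t$ is periodic, let $e'(t)$ be the value of $\tilde\delta$ at its predecessor on the cycle. Otherwise, let $e'(t)=\alpha$. Put $e=\max\{\alpha,e'\}$, so that $0\le e'\le e\le1/2$.

Let $r(t)$ be the least point of the cycle reached from $t$. Define phases $\omega(t)\in\mathbb R/\mathbb Z$ by $\omega=0$ at these least points and
$$\omega(s)=\omega(d(s))+\begin{cases}e'(d(s))&\text{if }s\text{ is periodic},\\ e(d(s))&\text{otherwise.}\end{cases}$$
This is consistent, because the increments around a cycle sum to an integer.

Let $z(t)$, $\zeta(t)$ and $\zeta'(t)$ indicate that $V(r(t),U)-\omega(t)\bmod1$ lies in
$$[0,\alpha),\qquad[e(t),e(t)+\alpha),\qquad[e'(t),e'(t)+\alpha),$$
respectively. All three intervals lie in $[0,1)$. The first two are disjoint, and the third is contained in their union. Hence $z\zeta=0$ and $(1-z)\zeta'\le\zeta$.

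For periodic $s$, we have $z(s)=\zeta'(d(s))$, and the probability in (9) is $\min\{\alpha,\tilde\delta(s)\}\ge\delta(s)$. For other $s$, we have $z(s)=\zeta(d(s))$, and the probability is $\alpha$. Lemma A.4 supplies a $V$ that gives the required integral.

*Step 2: cutting the infinite orbits.* On any null part of $\mathcal T_2$ that is set aside below, take $z$ to be a common Bernoulli$(\alpha)$ variable and $\zeta=\zeta'=0$. If $\nu(\mathcal T_2)=0$, set all of $\mathcal T_2$ aside. Otherwise, rescale $\nu$ to a probability on $\mathcal T_2$, and let $\lambda$ be its image under $d$, which is atomless. Since $\alpha<1/2$, there is an integer $J\ge2$ with $\alpha J/(J-1)\le1/2$.

We use the marker construction of Slaman and Steel (1988); see Miller (2008) for related measurable colorings. Let $\sigma_n(s)$ be the lexicographically least word of length $n$ that is a prefix of infinitely many points on the orbit of $s$. These words extend one another and are unchanged when $s$ is replaced by $d(s)$. Let $\sigma(s)$ be their limit, and put
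$$K_n=\{s\in\mathcal T_2:\ s\text{ begins with }\sigma_n(s),\ s\ne\sigma(s)\}.$$
The Borel sets $K_n$ decrease to the empty set. Every orbit in $\mathcal T_2$ meets each of them, because its points are distinct.

Choose $n_1$ with $\lambda(K_{n_1})\le1/J$. Given $n_k$, the set of points whose orbit meets $K_{n_k}\setminus K_n$ increases to $\mathcal T_2$ with $n$. We can thus choose $n_{k+1}>n_k$ so that the orbit meets $R_k=K_{n_k}\setminus K_{n_{k+1}}$ with $\nu$-probability at least $1-2^{-k}$.

Let $\mathcal G$ be the set of points whose orbit meets $R_k$ for all large $k$. By the Borel–Cantelli lemma, $\nu(\mathcal G)=1$. Since the $R_k$ are disjoint, $d(\mathcal G)\subset\mathcal G$. Set $\mathcal T_2\setminus\mathcal G$ aside.

The sets $\bigcup_{k\equiv i\ (\mathrm{mod}\ J)}R_k$, for $i=1,\dots,J$, are disjoint and have $\lambda$-measure at most $1/J$. As $\lambda$ is atomless, they extend to a Borel partition $E_1,\dots,E_J$ of $\mathcal T_2$ with $\lambda(E_i)=1/J$. Every orbit in $\mathcal G$ meets each $E_i$ infinitely often.

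*Step 3: indicators on the infinite orbits.* Draw $i$ uniformly from $\{1,\dots,J\}$ and include it in $U$. Given $i$, apply Lemma A.5 with
$$\Sigma=\mathcal G\cap d^{-1}(E_i),\qquad b=\frac{\alpha J}{J-1}\,\mathbf 1_{E_i^c},\qquad a=b\circ d,$$
and set $\zeta'=\zeta$. The choice of $J$ ensures that $a+b\le1$. On $\Sigma$, both $z(s)$ and $\zeta(d(s))$ vanish a.s., so they agree a.s. for every $s\in\mathcal G$.

For each $i$, we have $\int a\,\mathrm d\nu=\alpha$. For each $s$, the average of $a(s)$ over $i$ is $\alpha$, since $d(s)$ lies in exactly one $E_i$. Thus both marginal conditions of Lemma A.6 hold, and the probability in (9) equals $\alpha$. ∎

### A.5 Proof of Sharpness in Theorem 3.1 and of Proposition 3.5

Since the identified set is an interval, it suffices to attain both endpoints.

**Case (a).** Let $h=M_p$ with probability $\beta_p$, and $h=m_p$ otherwise. Set $g=h$ on the pool and $g=(1-ph)/(1-p)$ outside it. If $p=1$, set $g\equiv1$. The definitions of $m_p$ and $M_p$ make this a mechanism. Define outcomes by Lemma A.1(ii) with an independent uniform $W$, and apply Lemma A.2, in which $L=\varphi_p$.

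**Case (b).** Take $\delta=0$ on fixed points and short cycles, and $\delta=\alpha$ elsewhere. This belongs to $\mathcal V$, because $\ell\alpha\le\lfloor\ell/2\rfloor$ for even $\ell$ and for odd $\ell\ge(\Gamma+1)/(\Gamma-1)$. Its objective values in Theorem 3.3 are $\bar\theta^\pm(d,\mathbf x)$. Together with validity, this proves the claim.

**Case (c).** Write $p=\nu(S)$ and $p'=\nu(d^{-1}(S))$. The sets $S$ and $d^{-1}(S)$ are disjoint. The hypotheses give $1-p-p'\ge2\alpha-p>0$, so
$$c=\frac{\alpha-p}{1-p-p'}\in[0,\tfrac12].$$
Define
$$b_1=c\,\mathbf 1_{S^c},\qquad a_1=\mathbf 1_S+(b_1\circ d)\mathbf 1_{S^c},\qquad b_0=\frac{1-b_1}\Gamma,\qquad a_0=\frac{1-a_1}\Gamma.$$
Then $a_1+b_1\le1$ and $a_0+b_0\le2/\Gamma\le1$. Both $a_0$ and $a_1$ integrate to $\alpha$, and $\alpha a_1+\gamma a_0\equiv\alpha$. Off $S$, we have $a_i=b_i\circ d$.

Change $d$ to the identity on $S$ and on the null set of exceptional starting points, and then modify it by Lemma A.3. Every orbit of the resulting map reaches its set $\Sigma$ of fixed points. Draw $i=1$ with probability $\alpha$, and $i=0$ otherwise. Given $i$, apply Lemma A.5 to $(a_i,b_i)$ with $\mathcal G=\mathcal T$. Then apply Lemma A.6 with $\zeta'=\zeta$.

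Almost every moved dose $s\notin S$ now contributes $A^\pm_\alpha(d(s))=B^\pm_0(d(s))$. The average weight of $S$ is $\Gamma$ if $i=1$ and $\Gamma^{-1}$ if $i=0$. Lemma A.2, with $L=\varphi=\varphi_p$, makes the pool contribute $pB^\pm_p(\tau)$.

In each case, the proof of Lemma A.1 shows that the bounds on the survival function are attained for all $y$ at once.

**Proposition 3.5.** Change $d$ to the identity on all pools. The new policy satisfies (b). In its extremal model, almost every dose outside the pools contributes exactly its term in (4). Now apply Lemma A.2 to all pools of $d$. Since $L(a)\ge a$, a pool contributes at least $p(\tau)\theta^+_\Gamma(\tau)$ in the upper model, and at most $p(\tau)\theta^-_\Gamma(\tau)$ in the lower one. Comparing with (4) gives the result. ∎

### A.6 Proof of Theorem 3.4

**(i)** In any model, the vector $h$ of averages of $g$ over $S_0,\dots,S_k$ lies in $\mathcal H$ a.s. and has mean $(1,\dots,1)$. Using a fixed triangulation, write $h$ as a convex combination of the vertices of $\mathcal H$. The expected coefficients define some $\pi\in\Pi$. For every event $E$ and every $c$, Jensen's inequality gives
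$$(h_j\mu)(E)\le c\mu(E)+\mathbb E(h_j-c)_+\le c\mu(E)+\mathbb E_\pi(h_j-c)_+.$$
By (6), $L^\pi_j$ is the integrated upper quantile function of $h_j$ under $\pi$, and hence a distortion. Thus $(h_j\mu)(E)\le L^\pi_j\circ\varphi(\mu_{\tau_j}(E))$, and Lemma A.1(i) gives validity.

Conversely, given $\pi\in\Pi$, draw $h\sim\pi$ and set $g=h_j$ on $S_j$. This is a mechanism. Define outcomes as in case (a) and apply Lemma A.2 to reach the value of $\pi$.

Finally, $L^\pi_j(a)$ is continuous and concave in $\pi$, and lies between $a$ and $\varphi(a)$. By (8) and dominated convergence, the objective is continuous and concave on the compact set $\Pi$.

**(ii)** We use systematic sampling (Madow, 1949). Divide a circle of length one into arcs $I_j$ of lengths $p_j$, and let $I$ be a uniformly placed arc of length $\alpha$. The vector with coordinates
$$h_j=\Gamma^{-1}+\kappa\,|I\cap I_j|/p_j$$
lies in $\mathcal H$ and has mean $(1,\dots,1)$. It defines a mechanism as in (i).

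Let $o_j$ be the midpoint of $I_j$, and let $h_j^*=\Gamma^{-1}+\kappa\mathbf 1\{o_j\in I\}$. The arc $I$ contains exactly one of two points at distance $v$ with probability at most $2v$. Averaging over $I_j$ gives $\mathbb E|h_j-h^*_j|\le\kappa p_j/2$. The two variables have the same mean, so their integrals over any event differ by at most $\kappa p_j/4$.

The function $L$ of Lemma A.2, evaluated at $a$, is the largest such integral over events of probability $a$. For $h_j^*$ it equals $\varphi$. For $h_j$ it is therefore at least $\varphi-\kappa p_j/4\ge\varphi_{p_j}-\kappa p_j/4$. Lemma A.2 and (8) show that the $j$-th pool comes within $\kappa p_j^2/4$ of its term in (4).

**(iii)** Given positive integers $n_1,\dots,n_{k-1}\le N$ with sum $2N$, it is NP-hard to decide whether some of them sum to $N$ (Karp, 1972). Divide $[0,1]$ into intervals of lengths $p_j=n_j/(3N)$ for $j<k$ and $p_k=1/3$. Let $d$ send each interval to its midpoint.

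Here $p_j\le\alpha=1/3$, so $\varphi_{p_j}=\varphi$. For a uniform outcome, $\rho^+_\psi=\int_0^1\psi$. By (i), $\theta^+=\bar\theta^+$ if and only if some $\pi\in\Pi$ has $L^\pi_j=\varphi$ for all $j$, that is, $h_j\in\{1/2,2\}$ a.s. Equivalently, there is a random set $\mathcal J=\{j:h_j=2\}$ with
$$\sum_{j\in\mathcal J}p_j=\tfrac13\ \text{ a.s.},\qquad\mathbb P(j\in\mathcal J)=\tfrac13\ \text{ for all }j.$$
If such a set exists, it omits $k$ with probability $2/3$, and then $\sum_{j\in\mathcal J}n_j=N$. Conversely, given a subset with sum $N$, choose uniformly among that subset, its complement in $\{1,\dots,k-1\}$, and $\{k\}$. ∎

### A.7 Proof of Proposition 3.6

By (3), $B^+_0=\Gamma^{-2}\eta+c_1C^+_{a_1}+c_2C^+_{a_2}$. Hence (6) gives $\Theta_{\bar q}\ge\Theta_q=B^+_0$. The definition of $w$ yields
$$\mathbb E\Psi-\bar\theta^+(d)=\mathbb E\big[(\bar w-w)(\Theta_{\bar q}-\bar\Theta)\big]+\mathbb E\big[w(\Theta_{\bar q}-\Theta_q)\big],\tag{10}$$
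with all functions evaluated at $(T,\mathbf X)$. This proves (i).

For (ii), bounded densities imply that $v\mapsto\mathbb E[H(Y,v)\mid T,\mathbf X]$ has a uniformly Lipschitz gradient, which vanishes at $q$. Thus $0\le\Theta_{\hat q}-\Theta_q\le C|\hat q-q|^2$ for a constant $C$. Conditionally on the training folds, the absolute value of the bias (10) is at most
$$\|\hat w-w\|\,\|\hat\Theta-\Theta_q\|+C'\|\hat q-q\|^2=o_P(n^{-1/2}).$$
All functions are bounded and $H$ is Lipschitz, so the estimated score converges in $L^2$, in probability, to the true score. By Chebyshev's inequality, applied conditionally on each training set, the centered fold average of their difference is $o_P(n^{-1/2})$. The central limit theorem for the true score completes the proof. ∎
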